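# Recursive Conductance Cuts of a Piecewise Smooth Planar Region Converge to Rectangles Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what divisive minimum-conductance clustering does to planar data of uniform density. Let a bounded, simply connected, piecewise smooth region without cusps be split repeatedly along exact minimum-conductance cuts. Outside a set of Hausdorff dimension less than two, the clusters containing a point converge in shape, alternately, to two rectangles of aspect ratio at most 2. For conductance cuts, this proves an almost-everywhere form of a conjecture of Hamilton, Marzuola and Wu. Exceptions away from the boundary do occur, even in a disc. Inside most deep clusters, the conductance then jumps by a factor of at least 1.4 whenever the number of subclusters quadruples, although the data have no hierarchy.

## PART A: CLUSTERING WHEN THERE ARE NO STYLES

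### A.1 A Population without Styles

Chan, Mihm and Sosa (2018) identify design styles with a divisive algorithm. It *selects* the cluster of lowest conductance, *partitions* it along an optimal cut, and *evaluates* the result by looking for a jump in conductance. Their e-companion shows that, on the hierarchical network of Ravasz and Barabási (2003), the algorithm returns exactly the planted levels.

To interpret the output on real data, one also needs the opposite benchmark: what does the algorithm return when nothing has been planted? We answer this question under three assumptions.

**Assumption 1:** The designs are spread uniformly over a *region* $G$. A region is a bounded planar Jordan domain whose boundary consists of finitely many $C^2$ arcs (*sides*), meeting at *corners* with interior angles in $(0,2\pi)$.

**Assumption 2:** Similarity is local and the population is large, so that volume becomes area and cut weight becomes length. Writing $|E|$ for area and $\mathrm{cut}(E;P)$ for the perimeter of $E$ inside $P$, the conductance of a region $P$ is

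$$\Phi(P)=\min_{E\subset P,\ 0<|E|<|P|}\ \frac{\mathrm{cut}(E;P)}{\min(|E|,|P\setminus E|)}.\tag{A1}$$

**Assumption 3:** Each partition step solves (A1) exactly, with both parts connected. Ties are broken arbitrarily.

Lemma 1 shows that such a step always exists, and Theorem 4 relates Assumption 2 to finite similarity graphs. A *run* is the resulting infinite binary tree of *clusters*, with root $G$. For a point $x$ on no cut, $P_n(x)$ is the cluster of depth $n$ containing $x$. Sets *converge in shape* if, after rigid motions and rescaling to unit area, they converge in Hausdorff distance.

### A.2 Cluster Shapes

Hamilton, Marzuola and Wu (2020) conjectured that repeated cuts along the first nontrivial Neumann eigenfunction of the $p$-Laplacian produce, away from the original boundary, shapes approaching rectangles of aspect ratio at most 2. They exclude only the isosceles right triangle. They credit the observation to Szlam, following Szlam et al. (2005), and they also ask whether the even and odd generations converge separately.

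Their theorems concern $p=1$ and domains that are already close to rectangles. They leave open whether a general domain ever gets close. The case $p=1$ has two normalizations. Their proofs use the denominator $|E|\,|P\setminus E|$, whereas the discrete eigenvalue problem in their equations (8)–(9) corresponds to the denominator in (A1). We settle the global question for (A1). We make no claim about the product denominator, $p>1$, nonuniform densities or higher dimensions.

Throughout, lines count as circles. A *polygon* is a region whose sides are circular arcs and whose corners are all right angles. *Triangles* and *quadrilaterals* are polygons in this sense. The curvature of a side is positive when the side bulges outward, and the *turning* of an arc is its curvature times its length.

A *grid cluster* is a quadrilateral all of whose descendants are quadrilaterals. By Lemma 3, all cuts inside a grid cluster follow one fixed orthogonal coordinate system.

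### A.3 Output of the Conductance-based Method

Our main result is the following.

**Theorem 1:** Under Assumptions 1–3, there are constants $C,c>0$, depending only on $G$, such that every run has these properties.

1) The clusters of depth $n$ that are not grid clusters have total area at most $Ce^{-cn}$.
2) For every $x\in G$ outside a set of Hausdorff dimension less than 2, there is $r\in[1,2]$ such that $P_{2n}(x)$ and $P_{2n+1}(x)$ converge in shape, exponentially fast, to rectangles of aspect ratios $r$ and $2/r$.

In words, the algorithm forgets the shape of $G$ and builds a grid of its own. The exceptional set cannot be dropped, even away from $\partial G$.

**Theorem 2:** The triangle with side curvatures $1,\sqrt2,2$ has a child similar to itself. If $G$ is a disc, every run contains an infinite chain of triangles whose closures eventually avoid $\partial G$ and whose shapes stay bounded away from all rectangles.

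We turn to the evaluation step. Let $\Phi_C$ be the conductance of the cluster just partitioned and $\Phi_N$ that of the next cluster selected. Let $K(\lambda)$ be the number of clusters at the first moment when all of them have conductance above $\lambda$.

**Theorem 3:** Under Assumptions 1–3, every run has these properties.

1) As $n\to\infty$, all but a vanishing fraction of the area lies in depth-$n$ clusters $P$ of the following kind. When selection is confined to $P$, a jump $\Phi_N/\Phi_C\ge1.4$ occurs either at $4^i$ subclusters for every $i\ge1$, or at $2\cdot4^i$ subclusters for every $i\ge0$.
2) For all but countably many $\lambda>0$, the limit $W(\lambda)=\lim_{i\to\infty}K(2^i\lambda)/(2^i\lambda)^2$ exists in $(0,\infty)$, and $W(2\lambda)=W(\lambda)$.

Thus even an infinite sequence of sharp, nested jumps need not indicate styles. Different parts of $G$ may jump at different moments, and part 2 describes their combined effect.

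For the link to finite data, sample $n$ independent uniform points from $G$. Join two points by an edge of weight 1 when their distance is at most $\varepsilon_n$, where $\varepsilon_n\to0$ and $\varepsilon_n\sqrt n/(\log n)^{3/4}\to\infty$. Partition each graph cluster by an exact minimum-conductance cut of its induced subgraph.

**Theorem 4:** Fix $d$, and suppose that in no run on $G$ does a cluster of depth less than $d$ have two disjoint optimal cuts. Then, almost surely, every subsequence of sample sizes has a further subsequence along which the graph clusters of depth at most $d$ converge to those of a run on $G$. At depths less than $d$, their conductances, divided by a fixed multiple of $\varepsilon_n$, converge to the values (A1).

Convergence here is in the sense recalled in Section C.4. The case of a single cut is due to García Trillos et al. (2016) and Müller and Penrose (2020).

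### A.4 Plan of the Proof to Theorem 1

We first control single cuts, then show that nearly straight quadrilaterals are never left, and finally show that they are reached from every cluster away from the boundary. The lemmas are proved in Part B and the theorems in Part C. Constants $C,c$ may change from line to line and depend only on $G$ unless stated otherwise.

**Controlling cuts:** The arc structure of a single cut is classical. We include the argument because we need it for nonconvex regions with corners.

**Lemma 1:** Let $P$ be a region.

(i) $\Phi(P)\le6/\sqrt{|P|}$.

(ii) The minimum in (A1) is attained. The boundary in $P$ of any minimizer consists of circular arcs, each of which is by itself an optimal cut into two regions.

(iii) Such an arc has absolute curvature at most $\Phi(P)$. At each end, it makes an angle of at least $\pi/2$ with $\partial P$ on both sides.

(iv) If $P$ is a polygon, the sides on which the arc ends lie on different circles.

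So a cut is orthogonal to any side that it meets away from a corner, and it never ends at a corner of angle less than $\pi$. Every corner of a cluster is therefore a right angle or lies at a corner of $G$. Call a cluster *interior* if its closure avoids $\partial G$. Interior clusters are polygons.

**Lemma 2:** There are $C$ and $\delta>0$ such that every cluster $P$ has at most $C$ sides and perimeter at most $C\sqrt{|P|}$, and each of its children has area at least $\delta|P|$.

**Staying on a grid:** Triangles and quadrilaterals carry natural coordinates.

**Lemma 3:** Every triangle is a Möbius image of a quarter disc, with any prescribed corner corresponding to the center. Every quadrilateral is a Möbius image of a rectangle or of an annular sector.

A quadrilateral is thus $Q=f(R)$, where $R$ is a rectangle and $f$ is a Möbius map, possibly composed with the exponential. Segments parallel to the sides of $R$ map to two families of circular *coordinate arcs*. By Lemma 1, an optimal cut of $Q$ is either a coordinate arc or a *corner cut*, which joins adjacent sides and removes a triangle.

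We need three further terms.

- The *bend* $\omega(Q)$ is the oscillation of $\arg f'$ on $R$. The turning of any part of a coordinate arc is an increment of $\arg f'$.
- The *modulus* of a family is $U/V$, where its segments in $R$ have length $V$ and sweep a distance $U$. The two moduli have product 1.
- A family is *valley-shaped* if the lengths of its arcs are monotone, or first decrease and then increase.

**Lemma 4:** No corner cut of $Q$ is optimal in any of the following cases.

(i) $\omega(Q)\le1/3$.

(ii) $\omega(Q)\le0.54$, and both families are valley-shaped.

(iii) $\omega(Q)\le0.93$, and one family is valley-shaped, has modulus at least $4/3$, and consists of arcs of absolute turning at most $0.54$.

Bend cannot increase on passing to a subrectangle. Hence every quadrilateral cluster with $\omega\le1/3$ is a grid cluster.

**Reaching a grid:** Triangles are the obstacle, because one child of a triangle is again a triangle. Convex triangles, however, obey an exact rule.

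**Lemma 5:** In a triangle with nonnegative side curvatures, the optimal cuts are precisely the orthogonal arcs that halve the area and cut off a corner opposite a side of least curvature.

This rule forces a triangle eventually to shed a quadrilateral covered by Lemma 4(iii). That leads to the central step.

**Lemma 6:** There is $n_0$, depending only on $G$, such that every interior cluster contains a grid cluster at most $n_0$ levels below it.

## PART B: THE GEOMETRY OF THE CLUSTERS

### B.1 Proof to Lemma 1

(i) Overlay a randomly translated square grid with cells of area $|P|/2$. Each cell $E$ satisfies $\mathrm{cut}(E;P)\ge\Phi(P)|E\cap P|$. The expected sum of these cuts is $4|P|/\sqrt{|P|/2}$. Hence $\Phi(P)\le4\sqrt2/\sqrt{|P|}$.

(ii) and (iii) A region is a Lipschitz domain. A minimizer $E$ therefore exists, by the relative isoperimetric inequality and compactness of sets of bounded perimeter. The denominator in (A1) is 1-Lipschitz in area, so every $E'\subset P$ satisfies

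$$\mathrm{cut}(E';P)\ge\mathrm{cut}(E;P)-\Phi(P)\,|E\triangle E'|.\tag{B1}$$

A planar set that minimizes relative perimeter for its area has a smooth relative boundary of constant curvature (Gonzalez, Massari and Tamanini 1983). By (B1), this curvature is at most $\Phi(P)$ in absolute value.

Each component $\gamma_j$ of that boundary divides $P$ in two. Let $E_j$ be the part of smaller area. Take two points outside $\partial E$ and all the $E_j$. A transversal path between them crosses each $\gamma_j$ an even number of times, so both lie in $E$ or both lie outside it. Thus $\bigcup E_j$ covers $E$ or $P\setminus E$ up to a null set, and

$$\mathrm{cut}(E;P)\le\Phi(P)\sum_j|E_j|\le\sum_j\mathrm{length}(\gamma_j)=\mathrm{cut}(E;P).$$

It follows that every $\gamma_j$ is optimal.

Suppose that an optimal arc makes an angle less than $\pi/2$ with the boundary. Replace its initial piece of length $s$ by a perpendicular dropped to that part of the boundary. This saves a fixed fraction of $s$ and moves area $O(s^2)$, contradicting (B1). A full circle is also impossible. It could be translated until it touched $\partial P$, remaining optimal, and it would then make an angle less than $\pi/2$. The angle condition shows that both parts are regions.

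(iv) Suppose both ends lie on sides contained in one circle. Slide the arc by the rigid motions along that circle. Its length is unchanged. So are the two areas, because the velocity field is divergence-free and tangent to the circle, and therefore has zero flux through the arc.

Continue until the arc touches another part of $\partial P$ or an end reaches a corner. The limiting cut is then either shorter, or optimal and tangent to a side. Both are impossible. ■

### B.2 Proof to Lemma 2

Rescale so that $|P|=1$. Call a side of $P$ *new* if it lies on a cut. New sides have absolute curvature at most 6 by Lemma 1, and all sides have absolute curvature at most $C$. Let $m$ be the number of sides and $\ell=\mathrm{cut}(P;G)$ the total length of the new sides.

All but boundedly many corners are right angles, and the total absolute turning of $\partial G$ is invariant under scaling. The Gauss–Bonnet formula therefore gives $m\le C(1+\ell)$.

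**Claim 1:** The following holds for all $r$ below a constant depending only on $G$. Let $x,x'$ lie on different sides, at least one of them new, each at arclength at least $r$ from the ends of its side. Then $|x-x'|\ge r/100$.

Proof: Suppose not. The subarcs of length $2r$ centered at $x$ and $x'$ do not cross. For small $r$ they are almost straight, and hence almost parallel. Over an interval of length $r$ they bound a strip $S$ of width at most $r/20$. They cannot lie on the same cut, since a cut has radius at least $1/6$.

Consider whichever of the two sides was created later. Its cut split an ancestor $P'$ into $E$ and its complement, and the other side already lay on $\partial P'$. Replacing $E$ by $E\triangle(S\cap P')$ removes length at least $r$, adds length at most $r/10$, and moves area at most $r^2/20$. By (B1), $0.9r\le0.3r^2$, which is false for small $r$. ■

Mark points at spacing $r$ along the new sides, keeping arclength at least $r$ from their ends. There are at least $\ell/r-2m$ marks, pairwise at least $r/100$ apart. At most $C_0m$ of them lie within $2r$ of a corner, where $C_0$ does not depend on $r$.

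Around each remaining mark, the disc of radius $r/200$ meets no other side, by Claim 1. At least a third of this disc thus lies in $P$. The discs are disjoint, so

$$\ell/r\le(2+C_0)m+C/r^2\le C(1+\ell)+C/r^2.$$

Fixing $r$ small enough gives $\ell\le C$, and then $m\le C$.

The trace inequality on the Lipschitz domain $G$, together with $\Phi(G)>0$, shows that a set $F\subset G$ with $|F|\le|G|/2$ has perimeter at most $C\,\mathrm{cut}(F;G)$. This gives the perimeter bound when $|P|\le|G|/2$. Otherwise it suffices to add the perimeter of $G$ to $\ell$.

**Claim 2:** Every descendant $F$ of $P$ with $|F|\le|P|/2$ satisfies

$$\sqrt{|F|}\le C\left(\mathrm{cut}(F;P)+|F|/\sqrt{|P|}\right).\tag{B2}$$

Proof: Keep $|P|=1$. Let $G=G_0\supset\dots\supset G_n=P$ be the chain of ancestors, and put $p_j=\mathrm{cut}(F;G_j)$. Apply (B1) in $G_j$, comparing $G_{j+1}$ with $G_{j+1}\setminus F$. This gives $p_j-p_{j+1}\le p_{j+1}+6|F|$, that is,

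$$p_j+6|F|\le2\,(p_{j+1}+6|F|).$$

Moreover, $p_j=p_{j+1}$ unless the cut of $G_j$ contains a side of $P$. Hence $p_0\le2^m(p_n+6|F|)$. The trace and isoperimetric inequalities give $\sqrt{|F|}\le Cp_0$. ■

The smaller child $F$ of $P$ has $\mathrm{cut}(F;P)\le6|F|/\sqrt{|P|}$. Substituting in (B2) gives $|F|\ge\delta|P|$. ■

### B.3 Proof to Lemma 3

A quadrilateral has four distinct corners, so some pair of opposite sides lies on distinct circles. A Möbius map makes these circles concentric, two lines through 0, or two parallel lines. Orthogonality then leaves two cases.

In the first case, two opposite sides lie on circles centered at 0, and the other two lie on lines through 0. After applying $w\mapsto1/w$ if necessary, both radial sides leave the first circular side outward. They must reach the second circular side both from inside or both from outside.

The radial sides are disjoint, so one of them avoids $\infty$ and arrives from inside. The other must then stop at its first meeting with that circle. Indeed, its next meeting is from outside, and a third would require it to overlap itself. The image is therefore an annular sector.

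In the second case, the sides are alternately horizontal and vertical. At a finite corner the direction of travel turns left, while at a corner at $\infty$ it turns right. Three left turns and one right turn do not restore the direction, so all corners are finite. At least three sides are then finite segments, and they force the fourth to close up a rectangle.

For a triangle, send the prescribed corner to 0 and the other intersection of its two circles to $\infty$. The third side then lies on a circle centered at 0, and the argument of the first case applies. ■

We record a consequence. Concentric circles, or parallel lines, bound nested discs of the Riemann sphere, and so do their Möbius images. Signed curvature is monotone along a nested family. Therefore:

- In a quadrilateral, the arcs of at least one coordinate family have curvatures between those of the two sides in that family.
- Passing from a triangle to its triangular child retains two curvatures and increases the third.

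### B.4 Proof to Lemma 4

We bound corner cuts from below by an exact formula, and halving cuts from above by the classical length–area argument (Ahlfors 1973).

**Triangles in closed form:** Let a triangle $T$ have side turnings $2x_1,2x_2,2x_3$, with each $x_i>-\pi/4$. Gauss–Bonnet gives $\sum x_i=\pi/4$. The three chords form a straight triangle with angles $\pi/4+x_i$. In particular, the turnings determine the shape of $T$, continuously.

Scale the circumdiameter of the chords to $\sqrt2$. Chord $i$ then has length $\sin x_i+\cos x_i$, and side $i$ has length

$$\ell(x_i),\qquad\text{where }\ \ell(x)=x+x\cot x.\tag{B3}$$

The straight triangle has area $\frac14\sum\cos2x_i$. The circular segment on chord $i$ has signed area $\frac18(2x_i-\sin2x_i)(1+\cot x_i)^2$. Put

$$\eta(x)=\frac1x-\cot x=\frac x3+\frac{x^3}{45}+\cdots,\qquad D(x)=\eta-\frac x3+x\eta(2-\eta).$$

The two contributions of a side sum to $\frac14[1-\eta+x(1-\eta)^2]=\frac14[1+\frac23x-D(x)]$. Hence

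$$4|T|=3+\frac\pi6-\sum_iD(x_i).\tag{B4}$$

The odd function $\eta$ has nonnegative Taylor coefficients, and $\eta(\pi/2)<1$. So $D$ is nonnegative and increasing on $[0,\pi/2]$. On $[-1/2,0]$ we have $D(x)\ge\frac23x^2-|x|^3/40\ge0$. Also, $\ell=1+x-x\eta$ is concave on $[0,\pi/2]$, with $\ell(\pi/4)=\ell(\pi/2)$.

**Claim 3:** Let $|Q|=1$, and suppose a corner cut is optimal. Then every arc that halves the area of $Q$ has squared length at least $\Gamma$, where $\Gamma=1.2$ if $\omega(Q)\le0.54$ and $\Gamma=0.95$ if $\omega(Q)\le0.93$.

Proof: Let $\omega$ be the stated bound, and put $x_0=\pi/4-\omega/2$. Let the corner cut, of length $L$, be side 3 of the triangle $T$ that it removes. The numbers $2x_1$, $2x_2$ and $2x_1+2x_2$ are increments of $\arg f'$. Hence $|x_1|,|x_2|<1/2$ and $x_0\le x_3\le\pi/2$. By (B3) and (B4),

$$\frac{L^2}{2|T|}\ge\frac{2\ell(x_0)^2}{3+\pi/6-D(x_0)}.$$

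The right side exceeds $\Gamma$ in both cases, as the following rounded values show.

| $\omega$ | $x_0$ | $\ell(x_0)$ | $D(x_0)$ | right side |
|---|---|---|---|---|
| 0.54 | 0.5154 | 1.4252 | 0.1677 | 1.211 |
| 0.93 | 0.3204 | 1.2859 | 0.0659 | 0.957 |

Therefore $\Phi(Q)\ge\sqrt{2\Gamma|T|}/\min(|T|,1-|T|)\ge2\sqrt\Gamma$. A halving arc has length at least $\Phi(Q)/2$. ■

**Sweeping by arcs:** Consider a smooth family of circular arcs that sweeps a region and meets its boundary orthogonally. Let $L(A)$ and $\kappa(A)$ be the length and signed curvature of the arc that cuts off area $A$. The first variation of length has no boundary term, and the curvature is constant on each arc. Hence

$$\frac{dL}{dA}=\kappa,\qquad\frac{d(L^2)}{dA}=2\kappa L.\tag{B5}$$

Now take a coordinate family of $Q$, indexed by $u\in[0,U]$, with $|Q|=1$. Cauchy–Schwarz gives $L^2=(\int|f'|\,dv)^2\le V\,dA/du$. Therefore

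$$\frac UV\le\int_0^1\frac{dA}{L(A)^2}.\tag{B6}$$

Suppose that a corner cut is optimal and that the arcs of the family have absolute turning at most $\beta<\Gamma$. Claim 3 and (B5) give $L(A)^2\ge\Gamma-2\beta|A-\frac12|$. Each half of the integral in (B6) is then at most

$$J(\Gamma,\beta)=\frac1{2\beta}\log\frac\Gamma{\Gamma-\beta}.$$

If the family is valley-shaped, then $L\ge L(1/2)$ on one of the two halves, and that half contributes at most $1/(2\Gamma)$.

In cases (i) and (ii), choose a family of modulus at least 1. In case (iii), use the given family. The resulting upper bounds on the modulus are, respectively,

$$2J(1.2,\tfrac13)<0.98,\qquad J(1.2,0.54)+\tfrac1{2.4}<0.98,\qquad J(0.95,0.54)+\tfrac1{1.9}<1.31.$$

Each is a contradiction. ■

### B.5 Proof to Lemma 5

We first give coordinates for a triangle with nonnegative curvatures. Suppose that the two sides at a corner have curvatures $a\ge b$, not both zero, and scale so that $a^2+b^2=1$. Their circles then meet at two points at distance 2, which we place at $\pm1$, with the corner at $1$. For $\zeta=u+iv$, put

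$$f(\zeta)=\tanh\frac\zeta2,\qquad f'(\zeta)=\frac1{1+\cosh\zeta},\qquad|f'|=\frac1{\cosh u+\cos v}.\tag{B7}$$

Lines of constant $v$ map to arcs of absolute curvature $|\sin v|$. Lines of constant $u$ map to circles of signed curvature $\sinh u$. By Lemma 3, the triangle is the image of

$$u>u_0,\qquad-\arcsin b<v<\arcsin a,\tag{B8}$$

where $\sinh u_0$ is the third curvature. The $v$-interval has length $\pi/2$. If instead $a=b=0$, the triangle is a quarter disc.

Thus each nonzero triple of nonnegative curvatures determines one triangle up to congruence. Its area $\mathcal A(k_1,k_2,k_3)$ is symmetric and homogeneous of degree $-2$. The triangles (B8) are nested, so $\mathcal A$ is strictly decreasing in its third argument, and by symmetry in every argument.

By Lemmas 1 and 3, an optimal cut belongs to one of three families of arcs, one around each corner. At a corner with side curvatures $a,b$, the arc that cuts off area $A$ satisfies

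$$\mathcal A(a,b,\kappa(A))=A,\qquad L(A)=\int_0^A\kappa,$$

where the second identity follows from (B5).

The function $\kappa$ is positive and strictly decreasing. So $L$ strictly increases and $L/A$ strictly decreases, and the best cut in each family halves the area. For fixed $A$, increasing $a$ or $b$ strictly decreases $\kappa(A)$. The best family is therefore one that retains the two largest curvatures. ■

### B.6 Proof to Lemma 6

By Lemma 2, descending $n$ levels from a cluster $P$ leaves a perimeter of at most $C(1-\delta)^{n/2}\sqrt{|P|}$. We use this repeatedly.

**Reduction to triangles:** The children of a polygon with $m$ corners have $m+4$ corners in total. By Lemma 1(iv), each has at least three. If $m=2$, both are triangles. If $m\ge5$, one has fewer than $m$ corners. Since $m\le C$, we reach a triangle or a quadrilateral in boundedly many steps.

From a quadrilateral $Q$, follow the child containing a fixed corner. If a corner cut occurs, we obtain a triangle. Until then, three sides of the current quadrilateral have absolute curvature at most $6/\sqrt{|Q|}$. Two of them belong to the nested family of Section B.3, and the third is part of a side of $Q$.

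After $n$ steps, these three sides have total absolute turning at most $C(1-\delta)^{n/2}$. This bounds the bend, because $\arg f'$ is monotone on coordinate segments and so takes its extreme values at corners. After boundedly many steps the bend is at most $1/3$, and we have a grid cluster.

It remains to treat an interior triangle $T_0$. Let $T_0\supset T_1\supset\cdots$ be its chain of triangular descendants. Call the step from $T_n$ to $T_{n+1}$ *mild* if all curvatures of $T_n$ are positive and the new curvature is less than $2.05$ times the smaller retained curvature.

**Claim 4:** A mild step occurs within boundedly many steps.

Proof: First consider an infinite chain of triangles with nonnegative curvatures. By Lemma 5, each step halves the area and increases a least curvature. After two steps all curvatures are positive.

Let $a\ge b$ be the two largest curvatures, which are the retained ones, and let $k$ be the new one. If the step is not mild, then $ak\ge2.05\,ab$. Without mild steps, the product of the two largest curvatures would therefore grow at least like $2.05^n$. By Lemma 1, however, this product is $O(1/|T_n|)=O(2^n)$. So such a chain has a mild step.

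Now suppose that the claim fails. Then for each $N$, some interior triangle in some run starts a chain with no mild step among its first $2N$ steps. Curvatures never decrease along a chain, so they remain at least $-6/\sqrt{|T_0|}$. All turnings of $T_n$ are therefore at least $-C(1-\delta)^{n/2}$.

Discard the first $N$ steps, normalize, and pass to a diagonal subsequence as $N\to\infty$. The turnings converge, and the area ratios stay in $[\delta,1-\delta]$. We obtain an infinite chain of triangles with nonnegative curvatures.

In each of the three families of orthogonal arcs, length depends continuously on the triangle and on the area fraction cut off. The limiting cuts are thus best within these families, and hence optimal. So the limiting chain has a mild step. Mildness is an open condition, so the approximating chains have one at the same position. This is a contradiction. ■

**The quadrilateral shed by a mild step:** Let $a\ge b>0$ be the retained curvatures, scaled so that $a^2+b^2=1$, and let $k<2.05\,b$ be the new one. In the coordinates (B7), the quadrilateral child $Q$ is

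$$u_0<u<u_1,\qquad-\arcsin b<v<\arcsin a,$$

with $u_0>0$ and $\sinh u_1=k$. Since $b\le1/\sqrt2$, we have $k<1.45$. We verify four facts.

1) The arcs of constant $v$ form a family of modulus greater than $4/3$. Indeed, $u_1<1.17$ and $(\pi/2)/1.17>4/3$.

2) Both families are valley-shaped, on $Q$ and on each subrectangle. Indeed, $|f'|$ decreases in $u$ and increases in $|v|$.

3) The angle $\psi=-\arg f'=2\arctan(\tanh\frac u2\tan\frac v2)$ has the sign of $v$, and $|\psi|<0.54$. Indeed, $|\psi|$ increases in $u$ and in $|v|$, and $\psi=\arg(1+\cosh\zeta)$ lies in $(-\pi/2,\pi/2)$. Evaluating at $(u_1,\arcsin a)$ gives

$$|\tan\psi|\le\frac{ka}{1+b\sqrt{1+k^2}}\le\frac{ka}{1+bk}\le\frac{2.05\,ab}{a^2+3.05\,b^2}\le\frac{2.05}{2\sqrt{3.05}}<\tan0.54.$$

4) The bend satisfies $\omega(Q)<0.93$. Indeed, both extremes of $\psi$ occur on $u=u_1$, so $\omega(Q)$ is the turning of that side. Since $\cos v\ge b>k/2.05$ and $k<1.45$,

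$$\omega(Q)\le\frac\pi2\cdot\frac k{\sqrt{1+k^2}+k/2.05}<0.93.$$

Lemma 4(iii) now applies to $Q$ and to every subrectangle with the full range of $v$. Each of these is therefore cut along a coordinate arc.

Only boundedly many successive cuts can have constant $u$. To see this, note that such cuts leave a side at least as long as the side $u=u_1$. That side belongs to the convex triangular child, so by (B3), (B4) and Lemma 2 its length is at least $c\sqrt{|Q|}$. Perimeters, however, decay geometrically.

A cut with constant $v$ thus occurs within boundedly many steps. One of the two children lies in $v\ge0$ or in $v\le0$. By facts 2 and 3, Lemma 4(ii) applies to this child and to all its subrectangles. It is a grid cluster. ■

## PART C: THE HIERARCHY

### C.1 Proof to Theorem 1

**Area outside the grids:** A cluster of depth $n$ has diameter at most $C(1-\delta)^{n/2}$. Those that are not interior lie within this distance of $\partial G$, so their total area is at most $C(1-\delta)^{n/2}$.

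Inside an interior cluster, Lemmas 2 and 6 show that the non-grid area is multiplied by at most $1-\delta^{n_0}$ every $n_0$ levels. The non-grid area at depth $2n$ is therefore at most

$$C(1-\delta)^{n/2}+(1-\delta^{n_0})^{\lfloor n/n_0\rfloor}|G|.$$

This proves part 1.

A depth-$n$ cluster has area at least $\delta^n|G|$. Summing over the non-grid ones,

$$\sum(\operatorname{diam}P)^{2-s}\le Ce^{-cn}\delta^{-ns/2},$$

which tends to 0 for small $s>0$. The points that lie on a cut or in no grid cluster thus form a set of Hausdorff dimension less than 2.

**Shapes inside a grid:** Fix a grid cluster $f(R)$, and let constants now depend on it. A descendant $n$ levels below it is $f(R_n)$, where $R_n$ is a rectangle of diameter $O(\epsilon_n)$ and $\epsilon_n=(1-\delta)^{n/2}$. On $R_n$, the derivative $f'$ is constant up to a factor $1+O(\epsilon_n)$. Write $\approx$ for equality up to such a factor.

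Let $s_n\ge t_n$ be the side lengths of $R_n$, multiplied by $|f'|$ at its center. A coordinate cut that divides a side of length $\sigma\in\{s_n,t_n\}$ at a fraction $\tau\le1/2$ has ratio $\approx1/(\tau\sigma)$ in (A1). The conductance is therefore $\approx2/s_n$, and an optimal cut has $\tau\approx1/2$ and $\sigma\approx s_n$.

Consequently $\rho_n=\log(s_n/t_n)$ satisfies

$$\rho_{n+1}=|\rho_n-\log2|+O(\epsilon_n).$$

For all large $n$, uniformly over descendants, it follows that $\rho_n\le\log2+O(\epsilon_n)$. Hence

$$s_{n+1}\approx t_n,\qquad t_{n+1}\approx s_n/2,\qquad\Phi(f(R_n))\approx2/s_n.\tag{C1}$$

The errors decay geometrically. So the even and odd aspect ratios converge exponentially to two numbers in $[1,2]$ with product 2. Finally, $f(R_n)$ lies within Hausdorff distance $O(\epsilon_ns_n)$ of an $s_n\times t_n$ rectangle. ■

### C.2 Proof to Theorem 2

By homogeneity, $\mathcal A(\sqrt2,2,2\sqrt2)=\frac12\mathcal A(1,\sqrt2,2)$. Lemma 5 therefore takes the curvatures $(1,\sqrt2,2)$ to $(\sqrt2,2,2\sqrt2)$, which describe a similar triangle.

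In a disc or a half-disc, the arcs permitted by Lemma 1 form a single family up to symmetry. Their curvature decreases to zero as the smaller area $A$ grows to half of the total. By (B5), $L/A$ strictly decreases. The disc is thus cut into half-discs, and these into quarter discs.

Follow the triangular descendants of a quarter disc. Suppose that its side on $\partial G$ were never replaced. By Lemma 5, every replaced side would have curvature at most that of $\partial G$. All curvatures would then stay bounded, so the areas would stay bounded below, although they halve at each step.

That side is therefore replaced, and from then on the closures avoid $\partial G$. The shapes of triangles with nonnegative turnings form a compact family, by Section B.4, and this family contains no rectangle. ■

### C.3 Proof to Theorem 3

**Jumps within a cluster:** Let $P$ lie $n$ levels below a fixed grid cluster, with $n$ large, and let $s\ge t$ be its side lengths as in Section C.1. The errors in (C1) are summable. So, uniformly in $i$, the descendants $2i$ levels below $P$ have conductance $\approx2^{i+1}/s$, and those $2i+1$ levels below have conductance $\approx2^{i+1}/t$.

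The ratios between consecutive levels thus alternate between $s/t$ and $2t/s$, up to a factor $1+O(\epsilon_n)$. Both numbers are at least $1-O(\epsilon_n)$, and one is at least $\sqrt2$.

Suppose that the larger one separates levels $j$ and $j+1$. For large $n$, every cluster at level $j+1$ has conductance at least $1.4$ times that of every cluster at levels up to $j$. Selection exhausts those levels first, and records the jump when there are $2^{j+1}$ subclusters. This happens for all even $j$ or for all odd $j$.

By Theorem 1, finitely many grid clusters cover all but an arbitrarily small part of $G$. Part 1 follows.

**The number of clusters:** Let $P^\lambda(x)$ be the first cluster containing $x$ whose conductance exceeds $\lambda$. We first show that it exists and that, for $\lambda\ge1$,

$$c\le\lambda^2|P^\lambda(x)|\le36.\tag{C2}$$

The upper bound is Lemma 1(i). For the lower bound, fix $j$ so large that the last term of (B2) can be absorbed whenever $F$ lies $j$ levels below $P$. If the $j$ cuts leading from $P$ to $F$ all have conductance at most $\lambda$, then

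$$\sqrt{|F|}\le C\,\mathrm{cut}(F;P)\le Cj\lambda|P|\le Cj\lambda\delta^{-j}|F|.$$

Hence $|F|\ge c/\lambda^2$. Clusters of depth less than $j$ have area at least $\delta^j|G|$. This proves both existence and (C2).

The selection rule now gives

$$K(\lambda)=\int_G\frac{dx}{|P^\lambda(x)|}.$$

By (C1), for almost every $x$ the three sequences

$$2^n|P_n(x)|,\qquad2^{-i}\Phi(P_{2i}(x)),\qquad2^{-i}\Phi(P_{2i+1}(x))$$

have positive finite limits. Suppose that neither of the last two limits is $\lambda$ times an integer power of 2. Then, for large $i$, the depth of $P^{2^i\lambda}(x)$ is $2i$ plus a constant. Therefore $4^i|P^{2^i\lambda}(x)|$ converges.

For all but countably many $\lambda$, this holds for almost every $x$. Dominated convergence, justified by (C2), gives the limit $W(\lambda)\in(0,\infty)$. Shifting $i$ by one gives $W(2\lambda)=W(\lambda)$. ■

### C.4 Proof to Theorem 4

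Sets of sample points converge when their indicators converge in the $TL^1$ metric of García Trillos and Slepčev (2016). This is $L^1$ convergence after the sample is transported to the uniform measure, and it is preserved by intersections and complements.

Let $\mathrm{cut}_n(E,F)$ be the number of edges between $E$ and $F$, divided by the appropriate constant multiple of $n^2\varepsilon_n^3$. Write $\mathrm{cut}_n(E)$ when $F$ is the complement of $E$. Under our condition on $\varepsilon_n$, those authors prove that the following hold almost surely.

- If $F_n\to F$, then $\liminf\mathrm{cut}_n(F_n)\ge\mathrm{cut}(F;G)$.
- Every $F$ of finite perimeter is the limit of sets $F_n$ with $\mathrm{cut}_n(F_n)\to\mathrm{cut}(F;G)$.
- Sequences of functions with bounded $L^1$ norm and bounded rescaled graph total variation are precompact.

By Chernoff's bound, the degrees are uniformly comparable, and asymptotically equal away from $\partial G$. The degree sum $\mathrm{vol}_n$, divided by a suitable multiple of $n^2\varepsilon_n^2$, therefore converges to area. In a cluster with bounded $\mathrm{cut}_n$, using induced degrees changes it by only $O(\varepsilon_n)$. Let $\Phi_n$ denote conductance in these units.

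We prove by induction on depth, passing to subsequences, that each graph cluster $P_n$ has the following properties.

(a) $P_n$ converges to a cluster $P$ of a run, and $\mathrm{cut}_n(P_n)\to\mathrm{cut}(P;G)$.

(b) If $F_n\subset P_n$ are nonempty and $\mathrm{vol}_n(F_n)\to0$, then $\mathrm{cut}_n(F_n,P_n\setminus F_n)/\mathrm{vol}_n(F_n)\to\infty$.

At the root, (a) is trivial. If (b) failed, a subsequence of the functions $\mathbf 1_{F_n}/\mathrm{vol}_n(F_n)$ would be precompact. This is impossible, because their mass concentrates on sets of vanishing measure.

For the inductive step, let $E_n\subset P_n$ converge to $E$. We have

$$2\,\mathrm{cut}_n(E_n,P_n\setminus E_n)=\mathrm{cut}_n(E_n)+\mathrm{cut}_n(P_n\setminus E_n)-\mathrm{cut}_n(P_n).\tag{C3}$$

With (a), this gives $\liminf\mathrm{cut}_n(E_n,P_n\setminus E_n)\ge\mathrm{cut}(E;P)$. The same lower bound holds for cuts of the complement of $P_n$.

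Complete an optimal arc of $P$ to a piecewise smooth Jordan curve through the exterior of $P$. Approximate the enclosed subset of $G$ by sets $D_n$ with convergent cuts. Subtracting the lower bound for the edges outside $P_n$ shows that $D_n\cap P_n$ asymptotically achieves $\Phi(P)$. Hence $\limsup\Phi_n(P_n)\le\Phi(P)$.

By (b), neither side of an optimal graph cut $E_n$ can vanish. By compactness, a subsequence converges to a minimizer $E$ of (A1), and the cut values and conductances converge. Lemma 1(ii) and the hypothesis show that $E$ is bounded by one arc.

The sum of the two children's cuts converges by (C3), and each cut satisfies its own lower bound. This gives (a) for both children. Finally, the graph version of (B1) gives, for $F$ contained in a child $E_n$,

$$\mathrm{cut}_n(F,P_n\setminus F)\le2\,\mathrm{cut}_n(F,E_n\setminus F)+\Phi_n(P_n)\,\mathrm{vol}_n(F).$$

So (b) also passes to both children, which completes the induction. ■
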